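# The Query Complexity of PageRank Optimization with Local Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how much of the web graph must be inspected in order to optimize PageRank. There are $n$ pages with at most $d$ outlinks each, and at most $f$ links in total are facultative. The damping factor $\alpha$ and a small relative error are fixed, teleportation is uniform, every page keeps at least one link, and no constraint couples different pages. Put $m=nd$ and $\gamma=\log(1/\alpha)/\log d$. For $2\le d\le n/20$ and $1\le f\le n$, finding a nearly optimal strategy takes $\tilde\Theta\big(f(m/f)^{1/(2+\gamma)}\big)$ queries, and estimating the optimal value takes
$$\tilde\Theta\big(\sqrt m+\min\{(mf)^{1/(2+\gamma)},\,m^{1/(1+\gamma)}\}\big)$$
queries. The upper bounds hold for any nonnegative combination of PageRanks, and the lower bounds hold for a single page. Computing one PageRank takes $\Theta(\sqrt m)$ queries, so optimizing can be polynomially easier or polynomially harder than computing. When indegrees and outdegrees are both bounded by a constant $d$ and $f$ is unrestricted, we find a discontinuous transition: estimating the optimal PageRank of a page takes $O(1)$ queries if $\alpha d<1$, and $\tilde\Theta(n^{1/(1+\gamma)})$ queries, which is more than $\sqrt n$, if $\alpha d>1$.

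## 1 Introduction

The PageRank of Brin and Page [6] measures how often a page is visited by a surfer who follows a random link with probability $\alpha$ and otherwise jumps to a random page. PageRank optimization asks which links should be present, among those that can be changed, to make the rank of some pages as large as possible.

Avrachenkov and Litvak [2] and de Kerchove, Ninove and Van Dooren [8] described optimal link structures in special cases. Csáji, Jungers and Blondel [7] solved the problem for one target page in polynomial time. Fercoq, Akian, Bouhtou and Gaubert [9] treated general linear utilities by dynamic programming. They showed that without coupling constraints, value iteration finds the optimum at the cost of the power method, up to a logarithmic factor. In this sense, optimizing PageRank is about as easy as computing it.

Both algorithms in that comparison read the entire graph. As is pointed out in [9, Remark 14], a webmaster usually has only an incomplete crawl. That remark bounds the additive error of a crawl of radius $R$ by $O(\alpha^R)$. For a page whose rank is of order $1/n$, the radius that this requires may already cover the web. One would like to know how much must be crawled, and whether the answer is the same for optimization as for computation.

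For computation, the answer is known. Building on the backward exploration of Andersen et al. [1] and on the bidirectional approach of Lofgren, Banerjee and Goel [13], Bressan, Peserico and Pretto [5] estimated the PageRank of any given page with a sublinear number of queries. Wang, Wei, Wen and Yang [19] found the optimal number, which is $\Theta(\sqrt{nd})$ for outdegrees at most $d$. Thorup, Wang, Wei and Yang [18] settled the case of bounded indegree, and instance optimality is studied in [17]. These methods use the linearity of PageRank, which makes a random walk an unbiased sample. The optimal PageRank solves a nonlinear equation, and we know of no earlier sublinear algorithm that estimates it with a relative error guarantee.

In this paper we answer the question for optimization. We take the discrete problem of [9], with uniform teleportation, nonnegative page rewards, no dangling pages and no coupling constraints. The damping factor and the relative error $\varepsilon$ are fixed, and we count queries to the lists of outlinks and inlinks. Let $f$ bound the number of facultative links, and put
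$$m=nd,\qquad \gamma=\frac{\log(1/\alpha)}{\log d},\qquad X=\min\big\{(mf)^{1/(2+\gamma)},\ m^{1/(1+\gamma)}\big\}.\tag{1}$$
Our first main result (Theorems 1 and 2) is the following table. Its entries are tight up to logarithmic factors when $2\le d\le n/20$, $1\le f\le n$ and $\varepsilon\le 1/50$.

| Task | Queries |
|---|---|
| Estimate the optimal value | $\sqrt m+X$ |
| Output a nearly optimal strategy | $f\,(m/f)^{1/(2+\gamma)}$ |
| Choose the links of one given page, so that the choices of all pages are jointly nearly optimal | $X$ |

Thus estimating the optimum costs as much as computing one PageRank and deciding the links of one page. For fixed $d$ this cost is polynomially sublinear, even if every link is facultative.

The comparison between optimizing and computing can go either way. Fix $d$ and let $f=n^\beta$ with $0\le\beta\le1$. If $\beta<\gamma/(2+2\gamma)$, nearly optimal links can be found with polynomially fewer queries than are needed to compute a PageRank. If $\alpha d>1$ and $\beta>\gamma/2$, even the optimal value needs polynomially more.

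Our second main result (Theorem 3) concerns a single target page, with indegrees and outdegrees bounded by a constant $d$ and no restriction on $f$. For computation, the optimal exponent of $n$ is $(1-\gamma)/(2-\gamma)$ when $\alpha d>1$ [18], and it tends to $0$ as $\alpha d$ decreases to $1$. For the optimal value, we show that the exponent is $0$ when $\alpha d<1$ and $1/(1+\gamma)$ when $\alpha d>1$. It therefore jumps from $0$ to $1/2$.

Several ingredients are borrowed. Our backward phase is the push method of [1] applied to the dynamic programming operator, as in prioritized sweeping [14], and its cost is bounded as in [19]. Recursive forward sampling goes back to Kearns, Mansour and Ng [12], whose tree lower bound already involves the exponent $1/\gamma$; see also [11]. Using fewer samples at higher accuracies is the principle of multilevel Monte Carlo [10]. The step that makes our upper bounds tight is an estimator which restarts its walks only at the endpoints of facultative links, and whose error stays relative through nested maxima. The lower bounds hide a link by a degree-preserving swap, as in [3]. For bounded indegree we also use moment matching, as in the distinct elements problem [16], in the form given in [4].

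Section 2 defines the problems. Section 3 shows how to evaluate the dynamic programming operator locally, and Section 4 derives the upper bounds. Section 5 proves the matching lower bounds. Section 6 treats bounded indegree.

## 2 PageRank optimization with query access

### 2.1 The discrete problem

The pages are the elements of $[n]$, and $\alpha\in(0,1)$. Page $i$ has disjoint sets $\mathcal O_i,\mathcal F_i\subseteq[n]$ of *obligatory* and *facultative* links. All other links are forbidden, and self links may occur. We assume that
$$1\le|\mathcal O_i|+|\mathcal F_i|\le d,\qquad \sum_i|\mathcal F_i|\le f,$$
where $2\le d\le n$ and $1\le f\le m$. A page is *controlled* if $\mathcal F_i\neq\emptyset$.

A set $J\subseteq\mathcal F_i$ is *admissible* if $\mathcal O_i\cup J\ne\emptyset$. A *strategy* $\mathbf J=(J_i)$ selects an admissible set at each page. Let $S(\mathbf J)$ be the stochastic matrix whose $i$th row is uniform on $\mathcal O_i\cup J_i$, and let $e$ be the vector of ones. The PageRank vector is
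$$\pi(\mathbf J)=\frac{1-\alpha}{n}\,e^{\mathsf T}(I-\alpha S(\mathbf J))^{-1}.$$
Given a reward vector $r\ge0$, normalized by $\max_ir_i=1$, we maximize $U(\mathbf J)=\pi(\mathbf J)r$. The maximum is denoted by $U^*$, and $\mathbf J$ is *$\varepsilon$-optimal* if $U(\mathbf J)\ge(1-\varepsilon)U^*$. When $r$ is the indicator of a *target page* $t$, the utility is the PageRank of $t$.

The *value* of a page under $\mathbf J$ is its mean reward before teleportation, that is, its coordinate in $v^{\mathbf J}=(I-\alpha S(\mathbf J))^{-1}r$. Define
$$T_{i,J}(w)=r_i+\frac{\alpha}{|\mathcal O_i|+|J|}\sum_{j\in\mathcal O_i\cup J}w_j,\qquad T_i(w)=\max_{J\text{ admissible}}T_{i,J}(w).$$
The operator $T$ preserves order and satisfies $T(w+ce)=T(w)+\alpha ce$. It is therefore an $\alpha$-contraction in the sup-norm. Its fixed point $v$ satisfies $v^{\mathbf J}\le v$ for every strategy, with equality if every $J_i$ attains the maximum in $T_i(v)$; compare [9, Section 4.3]. We write
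$$M=\sum_iv_i,\qquad \mu=M/n.$$
Then $U^*=(1-\alpha)\mu$, $\ r\le v\le e/(1-\alpha)$, and $M\ge1$.

### 2.2 Queries

Each page has three lists, stored in arbitrary order: its obligatory outlinks, its facultative outlinks, and its inlinks with their types. A *query* names a page and one of its lists, and asks for the length of the list or for one entry. Any page may be named, so random pages can be sampled. The algorithm knows $n,d,f,\alpha,r$ and $\varepsilon\in(0,1)$.

**Definition 1.** Each quantity below is the least worst-case number of queries of a randomized algorithm which succeeds with probability at least $2/3$ on every instance.

- $Q_{\rm val}$: the algorithm must return a number between $(1-\varepsilon)U^*$ and $(1+\varepsilon)U^*$.
- $Q_{\rm str}$: given the set of controlled pages, it must return an $\varepsilon$-optimal strategy.
- $Q_{\rm loc}$: given one controlled page $i$, it returns $J_i$. It succeeds if independent runs at all controlled pages produce an $\varepsilon$-optimal strategy. Only the queries of one run are counted.

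Unless stated otherwise, constants depend only on $\alpha$ and $\varepsilon$, and $n$ is large enough in terms of these. A tilde hides powers of $\log n$. We often use $d^{\gamma}=1/\alpha$ and $0<\gamma\le\log_2(1/\alpha)$.

## 3 Local evaluation of the dynamic programming operator

We first compute a vector $p$ that is uniformly close to $v$, by following links backwards. We then estimate individual coordinates of $T^h(p)$ by following links forwards.

### 3.1 Backward exploration

**Proposition 1.** *For every $b\ge1$, a deterministic algorithm using at most $b$ queries finds a vector $p\ge0$, the vector $\delta=T(p)-p$, and a number $0<\Theta=O(dM/b)$ such that*
$$0\le\delta\le(1-\alpha)\Theta e.$$
*Consequently, the vectors $v^h=T^h(p)$ satisfy*
$$p\le v^h\le v\le v^h+\alpha^h\Theta e\qquad(h\ge0).\tag{2}$$

*Proof.* Start from $p=0$ and run stages with thresholds $\theta=1,\frac12,\frac14,\dots$. During a stage, as long as some page $j$ has $T_j(p)-p_j>\theta$, replace $p_j$ by $T_j(p)$. At each such update, read the inlinks of $j$, and the numbers $|\mathcal O_i|,|\mathcal F_i|$ for every page $i$ linking to $j$.

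All links into the support of $p$ are then known, so $T(p)$ is known. Since $T$ preserves order, the inequalities $p\le T(p)$ and $p\le v$ are maintained.

By the end of stage $\theta$, page $j$ has been updated at most $v_j/\theta$ times. Selecting all facultative links is admissible, so
$$\sum_j\operatorname{indeg}(j)\,v_j=\sum_i\ \sum_{j\in\mathcal O_i\cup\mathcal F_i}v_j\le\frac d\alpha\sum_iv_i.\tag{3}$$
Hence at most $CdM/\theta$ queries have been made by then, for a constant $C$.

Stop when a stage with $\theta\le d/b$ is completed, or when the next query would exceed the budget. Return the vector $p$ of the last completed stage, with $\Theta=\theta/(1-\alpha)$. Such a stage exists, because stage $1$ needs no query. If the budget ran out during stage $\theta/2$, then $b<2CdM/\theta$. In both cases $\Theta=O(dM/b)$.

Finally, $p\le T(p)$ implies that $v^h$ increases to $v$. Contraction gives $\|v-p\|_\infty\le\|\delta\|_\infty/(1-\alpha)\le\Theta$, and (2) follows. ∎

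### 3.2 Forward exploration

Fix $p,\delta,\Theta$ as in Proposition 1, an integer $H\ge1$, and $\eta\in(0,\frac12]$. Put
$$\tau=\frac{\eta}{2H},\qquad \Lambda=3\tau^{-2}\ln(4Hn^3),\qquad N_h=\lceil\Lambda\alpha^{-h}\rceil.$$
We define estimates $V(i,h)$ of $v^h_i$ for all pages $i$ and all *horizons* $0\le h\le H$. Only a few of them will be computed. Set $V(i,0)=p_i$.

Let $h\ge1$. If $\mathcal O_i\ne\emptyset$, the pair $(i,h)$ has its own $N_h$ independent walks. A walk starts by moving from $i$ to a uniform element of $\mathcal O_i$. When it is at page $j$ after $\ell$ steps, let $k=h-\ell$ and proceed as follows.

1. If $k=0$, the walk stops with score $0$.
2. If $k\ge1$ and $j$ is controlled, it stops. Its score is the point of $[0,\Theta]$ nearest to $V(j,k)-p_j$.
3. Otherwise, with probability $1-\alpha$ it stops with score $\delta_j/(1-\alpha)$, and with probability $\alpha$ it moves to a uniform element of $\mathcal O_j$.

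Let $Y(i,h)$ be the average of $p$ over $\mathcal O_i$ plus the average score of these walks. For admissible $J$, put
$$V_J(i,h)=r_i+\alpha\,\frac{|\mathcal O_i|\,Y(i,h)+\sum_{j\in J}V(j,h-1)}{|\mathcal O_i|+|J|},\qquad V(i,h)=\max_JV_J(i,h).$$
The term containing $Y$ is absent if $\mathcal O_i=\emptyset$. The maximum can be found by sorting, as in [9, Algorithm 1].

**Proposition 2.** *With probability at least $1-n^{-2}$, for all pages $i$, all $1\le h\le H$ and all admissible $J$,*
$$|V_J(i,h)-T_{i,J}(v)|\le\eta v_i+2\alpha^h\Theta.\tag{4}$$
*On this event the same bound holds for $|V(i,h)-v_i|$.*

*Proof.* Put $\eta_h=2h\tau\le\eta$. Fix a pair $(i,h)$ with $h\ge1$ and $\mathcal O_i\neq\emptyset$. Let $y$ be the average of $v^{h-1}$ over $\mathcal O_i$, and let $y'=y+\alpha^{h-1}\Theta$. We attach two auxiliary variables to each walk. They depend on its trajectory and on no estimate.

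The first variable $Z$ is the score obtained when $V(j,k)$ is replaced by $v^k_j$ in rule 2. By (2), $v^k_j-p_j$ already lies in $[0,\Theta]$. At an uncontrolled page $j$, for $k\ge1$,
$$v^k_j-p_j=\delta_j+\frac{\alpha}{|\mathcal O_j|}\sum_{l\in\mathcal O_j}(v_l^{k-1}-p_l).$$
By induction on $k$, the expectation of $Z$ from state $(j,k)$ is $v^k_j-p_j$. Thus $y$ is the average of $p$ over $\mathcal O_i$ plus $\mathbb EZ$. In particular $\mathbb EZ\le y'$.

Next, let $W=v^k_j+\alpha^k\Theta$ if the walk stops by rule 2 in state $(j,k)$, and let $W=0$ otherwise. Since $r\ge0$, the same induction shows that the expectation of $W$ from state $(j,k)$ is at most $v^k_j+\alpha^k\Theta$. Hence $\mathbb EW\le y'$. The second variable is
$$\Delta=\min\{\Theta,\ \eta_{h-1}W\},\qquad\text{so that}\qquad\mathbb E\Delta\le\eta_{h-1}y'.$$

Both $Z$ and $\Delta$ take values in $[0,\Theta]$ and have mean at most $y'$. By the Chernoff bound, each empirical mean differs from its expectation by more than $\tau y'$ with probability at most
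$$2\exp\Big(-\frac{\tau^2N_hy'}{3\Theta}\Big)\le2\exp(-\tau^2\Lambda/3).$$
With probability at least $1-n^{-2}$, no such deviation occurs for any pair. On this event we prove by induction that
$$|V(i,h)-v_i^h|\le\eta_h(v_i^h+\alpha^h\Theta).\tag{5}$$

This is clear for $h=0$. Assume it for horizons below $h$. The actual score of a walk of $(i,h)$ then differs from $Z$ by at most $\Delta$. Therefore
$$|Y(i,h)-y|\le\tau y'+(\eta_{h-1}+\tau)y'=\eta_hy'.$$
Combining this with (5) for the terms $V(j,h-1)$, we get
$$|V_J(i,h)-T_{i,J}(v^{h-1})|\le\eta_h\big(T_{i,J}(v^{h-1})+\alpha^h\Theta\big)\le\eta_h(v_i^h+\alpha^h\Theta).$$
This also holds when $\mathcal O_i=\emptyset$. Maximizing over $J$ proves (5). By (2) we have $0\le T_{i,J}(v)-T_{i,J}(v^{h-1})\le\alpha^h\Theta$, which gives (4). ∎

We compute an estimate only when it is requested or is needed by another estimate. Results are stored, and no query is repeated.

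**Proposition 3.** *Assume that $H$ and $1/\eta$ are $O(\log n)$. Suppose that $k_h$ estimates of horizon $h$ are requested, independently of the walks, and put $P_h=\sum_{h'\ge h}k_{h'}d^{\,h'-h}$. The expected number of queries is*
$$\tilde O\Big(\sum_{h=0}^H\big(k_h+\min\{f,P_h\}\big)\,\alpha^{-h/(1+\gamma)}\Big).\tag{6}$$

*Proof.* Whether $(i,h)$ is evaluated depends only on the requests and on walks of pairs with larger horizon. It is therefore independent of the walks of $(i,h)$.

At step $\ell$, these walks use at most $d^\ell$ distinct links. The expected number of walks that make this step is at most $N_h\alpha^{\ell-1}$. Since $d^\gamma\alpha=1$,
$$\min\{d^\ell,\,N_h\alpha^{\ell-1}\}\le(d^\ell)^{\gamma/(1+\gamma)}(N_h\alpha^{\ell-1})^{1/(1+\gamma)}=(N_h/\alpha)^{1/(1+\gamma)}.$$
Each distinct link costs $O(1)$ queries. The walks of one pair thus cost $\tilde O(\alpha^{-h/(1+\gamma)})$ queries in expectation.

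If $(j,h)$ is evaluated without being requested, then $j$ is one of the at most $2f$ endpoints of facultative links. Also, $j$ is the end of a path of $h'-h$ links from a page requested at some horizon $h'$. So at most $k_h+\min\{2f,P_h\}$ pairs of horizon $h$ are evaluated. For the same reason, the pairs of horizon $h+1$ read at most $\min\{f,P_h\}$ facultative links. Summing gives (6). ∎

## 4 Solving the PageRank optimization problem with few queries

**Theorem 1.** *In the setting of Section 2, for any nonnegative reward vector and with the notation (1),*
$$Q_{\rm str}=\tilde O\big(f(m/f)^{1/(2+\gamma)}\big),\qquad Q_{\rm loc}=\tilde O(X),\qquad Q_{\rm val}=\tilde O(\sqrt m+X).$$

*Proof.* Each algorithm chooses an integer $1\le H=O(\log n)$. Put $x=\alpha^{-H}$ and $\eta=c\varepsilon/\log n$, with $c$ a small constant. Apply Proposition 1 with $b=\lceil Cm/(x\eta^2)\rceil$, where $C$ is large enough to ensure
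$$2\alpha^H\Theta\le\eta^2\mu.\tag{7}$$
This costs $\tilde O(m/x)$ queries and requires no knowledge of $\mu$.

*Nearly optimal strategies.* Suppose that each controlled page selects a set $J_i$ maximizing $V_J(i,H)$, and that the estimates used satisfy (4). Write $S=S(\mathbf J)$. By (4) and (7),
$$(I-\alpha S)(v-v^{\mathbf J})=v-r-\alpha Sv\le2\eta v+2\eta^2\mu e.$$
We have $\alpha Sv\le v$ and $(\alpha S)^kv\le\alpha^ke/(1-\alpha)$. Choose $L=O(\log n)$ with $\alpha^L\le1/n\le\mu$. Then
$$\sum_{k\ge0}(\alpha S)^kv\le Lv+\frac{\mu}{(1-\alpha)^2}\,e.$$
Thus the average of $v-v^{\mathbf J}$ is $O(\eta\mu\log n)$, and $\mathbf J$ is $\varepsilon$-optimal for small $c$.

For $Q_{\rm str}$, request $V(i,H)$ at all controlled pages, so that $k_H\le f$. By (6), the expected total cost is $\tilde O(m/x+fx^{1/(1+\gamma)})$. Take the least $H\ge1$ with $x\ge(m/f)^{(1+\gamma)/(2+\gamma)}$. Stopping at ten times the bound on the expected cost gives the first claim.

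*One page at a time.* We first check that
$$x\le m/X\quad\Longrightarrow\quad\min\{f,d^{H-h}\}\,\alpha^{-h/(1+\gamma)}\le X\qquad(0\le h\le H).\tag{8}$$
Put $y=d^{H-h}\le x^{1/\gamma}$. Since $\alpha^{-h}=xy^{-\gamma}$, the quantity to be bounded is at most $(x\min\{f,y\})^{1/(1+\gamma)}$. If $X=(mf)^{1/(2+\gamma)}$, then $xf\le X^{1+\gamma}$. If $X=m^{1/(1+\gamma)}$, then $x\le X^\gamma$, so $xy\le X^{1+\gamma}$. This proves (8).

If $X>\alpha m$, we can afford to read the whole graph, both here and in the last part of the proof. Otherwise take the largest $H$ with $x\le m/X$, and request only $V(i,H)$. By (6) and (8), the expected cost is $\tilde O(X)$.

Make up to $\lceil\log_2(10n)\rceil$ independent attempts, each stopped at twice this bound, and use the first one that finishes. The probability that none finishes, or that one violates (4), is at most $1/(10n)+O(n^{-2}\log n)$. A union bound over the pages, together with the first part of the proof, gives the second claim.

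*The optimal value.* Take the largest $H$ with $x\le m/\max\{\sqrt m,X\}$. The average of $p$ is known, so it remains to estimate the average of $u=v-p$, whose coordinates lie in $[0,\Theta]$. Define
$$s_h=2\alpha^h\Theta/\eta\quad(0\le h\le H),\qquad\psi_h(z)=\min\{(z-s_h)_+,\ s_{h-1}-s_h\}\quad(1\le h\le H).$$
We have $s_0\ge\Theta$, and $s_H\le\eta\mu$ by (7). Hence
$$0\le u_i-\sum_{h=1}^H\psi_h(u_i)\le\eta\mu.$$
For each $h\ge1$, sample $k_h=\lceil\alpha^{h-1-H}/\eta\rceil$ independent uniform pages $i$, and average $\psi_h(V(i,h)-p_i)$ over the sample. Let $\hat\mu$ be the sum of these $H$ averages and the average of $p$. We return $(1-\alpha)\hat\mu$.

For a uniform page $i$,
$$\mathbb E\,\psi_h(u_i)^2\le s_{h-1}\mu\le\alpha^{h-1-H}\eta\mu^2.$$
So the sample average of the exact numbers $\psi_h(u_i)$ has standard deviation at most $\eta\mu$.

On the event of Proposition 2, the number $\hat u_i=V(i,h)-p_i$ satisfies $|\hat u_i-u_i|\le\eta(v_i+s_h)$. We claim that
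$$|\psi_h(\hat u_i)-\psi_h(u_i)|\le4\eta v_i.$$
If $v_i>s_h/3$, this holds because $\psi_h$ is 1-Lipschitz. If $v_i\le s_h/3$, then $u_i$ and $\hat u_i$ are both at most $s_h$, since $\eta\le\frac12$, and both terms vanish.

On that event, $|\hat\mu-\mu|$ is therefore bounded by a random variable of expectation at most $(1+5H)\eta\mu\le\varepsilon\mu/10$. By Markov's inequality, the answer is wrong with probability at most $1/10+n^{-2}$.

For the cost, note that $P_h=\tilde O(\alpha^{h-H}+d^{H-h})$, and that $\alpha^{h-H}\alpha^{-h/(1+\gamma)}\le x\le\sqrt m$. By (6) and (8), the expected cost is $\tilde O(\sqrt m+X)$. Stopping at ten times this bound leaves a success probability above $2/3$. ∎

**Remark 1.** Suppose that every controlled page has reward $1$, as when a site maximizes the sum of its own PageRanks. Then $v_i\ge1$ wherever a decision is made. We may take $p=0$, $\Theta=1/(1-\alpha)$, and $H$ minimal with $2\alpha^H\Theta\le\eta$, so that the error in (4) is at most $2\eta v_i$ at these pages. The first part of the proof then finds an $\varepsilon$-optimal strategy with $\tilde O(f)$ queries. The larger costs in the next section come from controlled pages that act on the rank of another page.

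## 5 Matching lower bounds

In this section $d\le n/20$ and $f\le n$, and the utility is the PageRank of one page $t$.

### 5.1 A family of web graphs

Call an integer *round* if it equals $jd^{h-1}$ for integers $1\le j\le d$ and $h\ge1$. Every interval $(y/2,y]$ with $y\ge1$ contains a round integer.

Let $R=jd^{h-1}$, with $h=h_R$ minimal. The *$R$-tree* has depth $h$, its root has $j$ children, and its other inner nodes have $d$ children. It has $R$ leaves, at most $2R$ edges and at most $1+2R/d$ inner nodes. The parent of a leaf has $\min\{R,d\}$ children, and $\alpha^{h_R}\ge\alpha R^{-\gamma}$.

Take an integer $a\ge1$ and round integers $K,R$. Put $B=aKR$, and assume that
$$aK\le n/30,\qquad B\le m/20.\tag{9}$$
A *sink* is a page whose only link is a self link. The base graph has the following parts, in which links are obligatory unless stated otherwise.

- There are two families of $d$ sinks. The target $t$ is one more sink.
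- There are $a$ *arms*. Each starts with a $K$-tree whose edges are facultative links, directed away from the root. The root is called the *hub*. If $K=1$, this tree is replaced by a single page and we set $h_K=0$. Each hub has $\lfloor n/(4a)\rfloor$ *feeders*, whose only link points to the hub.
- Each leaf of a $K$-tree is the root of an $R$-tree. Only the inner nodes of the $R$-trees are pages, and their last edges are called *exits*. Number the $B$ exits consecutively, page by page. Exit $b$ points to sink $b\bmod d$ of the first family.
- There are $D=\min\{B,\lfloor n/8\rfloor\}$ *decoys* and $\rho=\lceil B/D\rceil\le d$ *relays*. A relay links only to $t$. A decoy links to all relays and to $d-\rho$ sinks of the second family. Number the links from decoys to relays consecutively, decoy by decoy.

These parts use at most $(3d+1)+(3aK+2B/d)+n/4+n/8\le n$ pages. The remaining pages are isolated sinks.

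Let $\xi\in\{0,1\}^B$ have at most one nonzero coordinate in each arm, and let $|\xi|$ be its weight. For every $b$ with $\xi_b=1$, we *switch* exit $b$: we exchange its head with that of decoy link $b$, keeping the positions in the lists. Call the result $G_\xi$. No multiple link arises, because a page has at most one switched exit, and the links of a decoy have distinct numbers modulo $d$.

**Proposition 4.** *Put $\sigma=nK^{-\gamma}R^{-1-\gamma}$. There are constants $c_1,C_1>0$, depending only on $\alpha$, with the following properties.*

1. *Any query to $G_\xi$ can be answered by reading at most one bit of $\xi$.*
2. *Under any strategy, the pages other than feeders have total value at most $C_1(1+B/d+|\xi|/R)$.*
3. *The feeders of an arm without a switched exit have value $0$. In an arm with a switched exit, suppose that every controlled page on the path to that exit selects only the next link of the path. Then the feeders have a total value $w\ge c_1\sigma/a$, which does not depend on the exit. Under any other selection, their total value is at most $w/2$.*

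*Proof.* A switch changes four list entries and no list length, and different bits affect different entries. This proves the first claim.

The target has value $v_t=1/(1-\alpha)$. The target, relays and decoys have total value at most $v_t(1+\rho+\rho D/d)\le v_t(2+4B/d)$. Within the trees of an arm, only the pages on the path to a switched exit have positive value. The last of them has value at most $v_t/\min\{R,d\}$, and each earlier page has at most $\alpha$ times the value of the next. Since $|\xi|/d\le B/d$, the second claim follows.

Under the selection in the third claim,
$$w=\Big\lfloor\frac n{4a}\Big\rfloor\frac{\alpha^{h_K+h_R+2}\,v_t}{R}\ge\frac{\alpha^4\sigma}{8a}.$$
Under any other selection, some link of the path in the $K$-tree has transition probability at most $1/2$ instead of $1$. ∎

### 5.2 Optimality of the three algorithms

**Theorem 2.** *Let $2\le d\le n/20$, $1\le f\le n$ and $\varepsilon\le1/50$. Even when the utility is the PageRank of a single page,*
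$$Q_{\rm str}=\Omega\big(f(m/f)^{1/(2+\gamma)}\big),\qquad Q_{\rm val}=\Omega(\sqrt m+X),\qquad Q_{\rm loc}=\Omega(X/\log n).$$

*Proof.* Below, $c>0$ is a small constant, and implied constants in $O(c)$ do not depend on it. Since $m\ge d^2$, we have
$$m^{1/(2+\gamma)}\ge d^{1-\gamma}=\alpha d.\tag{10}$$

*Strategies.* Put $y=(m/f)^{1/(2+\gamma)}$. Take $a=\lceil cf\rceil$ and $K=2$, and take $R$ round in $(y'/2,y']$, where $y'=\max\{1,cy\}$. Condition (9) holds because $f\le n$ and $fy\le m$. Make the first link of each hub obligatory, so that only $a\le f$ facultative links remain. In each arm, independently, switch one of the $2R$ exits uniformly at random.

We claim that $1+B/d+a/R=O(c)\,\sigma$. If $cy<1$, then $R=1$ and $\sigma\ge\alpha n$, and the claim is immediate. If $cy\ge1$, then
$$\sigma\ge\frac{\alpha n}{c\,y^{1+\gamma}}=\frac{\alpha fy}{cd}.$$
Moreover $B\le2fy$, and $fy\ge\alpha d$ by (10). This bounds $1+B/d$. If $R\ge d$, then $a/R\le B/d$. If $R<d$, then $\sigma\ge\alpha^2n/R$, so $a/R=O(c)\,\sigma$. The claim follows. By Proposition 4, $M\le2aw$ for small $c$.

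Consider one arm. If the switched exit lies below the obligatory link of the hub, the feeders have total value $w$ when the facultative link is dropped and $w/2$ when it is kept. If it lies below the facultative link, these values are $0$ and $w/2$. So the right decision depends on which $R$-tree contains the switched exit, and a wrong decision loses $w/2$.

By averaging, it suffices to consider a deterministic algorithm that reads at most $aR/1250$ bits of $\xi$. Call an arm *open* if, at the end, at most $R/25$ of its bits have been read and all of them are $0$. At most $a/50$ arms have more than $R/25$ bits read. In a given arm, the nonzero bit is among the first $\lfloor R/25\rfloor$ bits read with probability at most $1/50$. The expected number of open arms is thus at least $0.96a$.

Given the answers, the switched exit of an open arm is uniform among its unread positions. Each of the two trees contains it with probability at least $0.48$. The expected number of wrong decisions is therefore at least $0.46a$, so with probability at least $0.4$ there are at least $a/10$ of them. The loss is then at least $aw/20\ge M/40>\varepsilon M$, and the algorithm fails. Since $aR\ge c^2fy/2$, the first bound follows.

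*The term $\sqrt m$.* This term corresponds to the known bound for computation [19], and we derive it in our model for completeness. Distinguishing $\xi=0$ from a uniformly random vector of weight one, with success probability $2/3$ in both cases, requires reading $B/3$ bits.

Take $a=\lfloor c\sqrt m\rfloor$ and $K=R=1$. If $\xi=0$, then $M\le2C_1\sqrt{n/d}$. If $|\xi|=1$, then $M\ge(c_1/c)\sqrt{n/d}$. For small $c$, an estimate of $U^*$ separates the two cases, so $Q_{\rm val}=\Omega(\sqrt m)$.

*The term $X$.* Put $g=\min\{f,m^{1/(1+\gamma)}\}$. Then $X^{2+\gamma}=mg$ and $g\le X\le m$. Let $C$ be a constant that is large in terms of $c$.

Suppose first that $g<C$. Then $f<C$ for large $n$, and $X=O(m^{1/(2+\gamma)})=O(\sqrt m)$. The bound on $Q_{\rm val}$ is already proved, and the bound on $Q_{\rm loc}$ follows from $Q_{\rm str}\le fQ_{\rm loc}$.

Suppose now that $g\ge C$. By (10) we may assume $X\ge d/c$. Take $a=1$ and round integers
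$$K\in(cg/2,\ cg],\qquad R\in(X/(2g),\ X/g].$$
Then $K\ge4$ and $cX/4<B\le cX$. Condition (9) holds, and there are at most $2K\le f$ facultative links. Furthermore,
$$\sigma=\frac{n(KR)^{-\gamma}}R\ge\frac{ng}{X^{1+\gamma}}=\frac Xd.$$
The pages other than feeders have total value at most $3C_1cX/d$. The feeders have optimal total value $0$ if $\xi=0$, and at least $c_1X/d$ if $|\xi|=1$. For small $c$, an estimate of $U^*$ again separates these cases. Hence $Q_{\rm val}\ge B/3=\Omega(X)$.

*One page at a time.* Keep these last parameters, and let $\xi$ be a uniformly random vector of weight one. For small $c$, the feeders account for at least half of $M$. By Proposition 4, an $\varepsilon$-optimal strategy must select exactly the right link at every controlled page on the path to the switched exit.

Run the algorithm at the hub, follow the selected link, run it again, and continue to a leaf. With $O(\log n)$ runs, and with probability at least $2/3$, this identifies which of the $K$ leaves lies above the switched exit. An algorithm reading $q$ bits does so with probability at most $q/B+1/K$. Hence $q\ge B/3$, and $Q_{\rm loc}=\Omega(X/\log n)$. ∎

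**Remark 2.** The ratio between the two values of $M$ can be made arbitrarily large by decreasing $c$. The lower bound on $Q_{\rm val}$ therefore holds for approximation within any fixed factor.

**Example 1.** Take $\alpha=0.85$ and $d=10$, so that $\gamma\approx0.071$. Computing a PageRank has query exponent $1/2$. With a bounded number of facultative links, finding a nearly optimal strategy has exponent $1/(2+\gamma)\approx0.483$. With $n$ facultative links, estimating the optimal value has exponent $1/(1+\gamma)\approx0.934$.

## 6 Web graphs with bounded indegree

The graphs of Section 5 contain pages with very many inlinks. For the computation of PageRank, excluding such pages lowers the exponent [18]. We now show that for the optimal value it does not, as long as $\alpha d>1$. We shall hide many links. An algorithm may find some of them, but it will not learn whether they benefit different pages or the same ones.

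We use the following theorem of Nisan and Szegedy [15]. There is an absolute constant $c_0>0$ such that every real polynomial within $1/3$ of the OR function at all points of $\{0,1\}^\omega$ has degree at least $c_0\sqrt\omega$. We recall its dual form, which appears in [4].

**Proposition 5.** *For every $k\ge1$, there are $\omega=O(k^2)$ and probability measures $\nu_0,\nu_1$ on $\{0,1\}^\omega$ which have the same marginal on every set of at most $k$ coordinates, and which satisfy $\nu_1(\xi\ne0)>2/3$ and $\nu_0(\xi\ne0)<1/3$.*

*Proof.* Choose $\omega$ with $c_0\sqrt\omega>k$. The sup-norm distance from OR to the polynomials of degree at most $k$ exceeds $1/3$. By duality, some function $\phi$ with $\|\phi\|_1=1$ is orthogonal to these polynomials and satisfies $\langle\phi,\mathrm{OR}\rangle>1/3$. Take $\nu_1=2\phi_+$ and $\nu_0=2\phi_-$. ∎

**Theorem 3.** *Fix $d\ge2$, $\alpha\in(0,1)$ and $\varepsilon\le1/10$, and let constants depend on all three. Consider instances with a single target page, in which every page has at most $d$ outlinks and at most $d$ inlinks, and any number of links may be facultative. Then*
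$$Q_{\rm val}=O(1)\quad\text{if }\alpha d<1,\qquad\qquad Q_{\rm val}=\tilde\Theta\big(n^{1/(1+\gamma)}\big)\quad\text{if }\alpha d>1.$$

*Proof.* Put $\lambda=\alpha d$. Suppose that $\lambda<1$, and let $S$ be the matrix of an optimal strategy. Then
$$\sum_{\ell<h}(\alpha S)^\ell r\le T^h(0)\le v=\sum_{\ell\ge0}(\alpha S)^\ell r.$$
The column sums of $S^\ell$ are at most $d^\ell$. So the sum of the coordinates of $T^h(0)$ is within $\lambda^h/(1-\lambda)$ of $M\ge1$. A constant $h$ gives the required accuracy, and $T^h(0)$ is found with $O(d^h)$ queries by exploring backwards from $t$.

Suppose now that $\lambda>1$, that is, $\gamma<1$. The upper bound is Theorem 1 with $f=m$. We prove the lower bound.

*The graph.* Let $L$ be large. Put
$$B=d^L,\qquad s=\lceil\alpha^{-L}\rceil=\lceil B^\gamma\rceil,\qquad k=\lceil\log_2(100s)\rceil,$$
and take $\omega=O(L^2)$, $\nu_0$ and $\nu_1$ from Proposition 5. Since $\gamma<1$, we have $s\omega\le B$ for large $L$.

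The target is the root of a complete $d$-ary tree of depth $L$, with links directed towards the root. The target itself links to a sink. Each of the $B$ leaves has one inlink, called a *decoy link*, from a page that has no other link.

There are also $s$ *butterflies*. A butterfly has layers $0,\dots,L$, each a copy of $[d]^L$. A page of layer $\ell<L$ has $d$ facultative links, to the pages of layer $\ell+1$ that agree with it outside coordinate $\ell+1$. A page of layer $L$ has one link, called an *exit*, to a sink of its own. Each exit can be reached from exactly $d^{L-\ell}$ pages of layer $\ell$, and so from all of layer $0$.

Finally, each page of layer $0$ is the root of a complete $d$-ary tree of depth $L'$, directed towards the root. All links outside the butterflies, and all exits, are obligatory. Put $G=\sum_{\ell=0}^{L'}\lambda^\ell$, and take $L'$ minimal with $G\ge C\omega$, for a large constant $C$. Then $d^{L'}=L^{O(1)}$.

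All indegrees and outdegrees are at most $d$, and there are at most $B^{1+\gamma}L^{O(1)}$ pages. Take the largest $L$ for which there are at most $n$ pages, and add isolated sinks. Then $B=\tilde\Omega(n^{1/(1+\gamma)})$.

*The hidden links.* Give each butterfly $\omega$ *slots*. Assign to its slots distinct exits of that butterfly, by a uniformly random injection. Assign to all $s\omega$ slots distinct decoy links, by one uniformly random injection. In experiment $z\in\{0,1\}$, give the slots of each butterfly a bit vector with law $\nu_z$. All these choices are independent. For every slot with bit $1$, exchange the heads of its exit and its decoy link, keeping the positions in the lists. Degrees are unchanged.

*The optimal value.* Call a butterfly *active* if it has a nonzero bit. A page of layer $\ell$ has optimal value $\alpha^{2L+1-\ell}$ if it can reach a switched exit, and $0$ otherwise. So layer $0$ of an active butterfly, with its attached trees, contributes exactly
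$$\Gamma=GB\alpha^{2L+1}=G\alpha^{L+1}\lambda^L$$
to $M$. Its other layers contribute at most $\omega\alpha^{L+1}\sum_{\ell<L}\lambda^\ell=O(\omega\Gamma/G)$. The target tree and the tails of the decoy links contribute $O(\lambda^L)=O(s\Gamma/G)$. If $A$ is the number of active butterflies and $C$ is large, then
$$A\le M/\Gamma\le A+0.02s.$$
By Chebyshev's inequality, with probability $1-o(1)$, we have $M\ge0.6s\Gamma$ in experiment $1$ and $M\le0.4s\Gamma$ in experiment $0$. An algorithm that estimates $U^*$ therefore distinguishes the experiments with advantage at least $1/3-o(1)$.

*Indistinguishability.* Consider a deterministic algorithm making $q\le B/(4\omega)$ queries. Say that a query *touches* an exit or a decoy link if it reads one of the two list entries that this link occupies before the exchanges. All other queries have fixed answers. When a touched link is assigned to a slot, we *reveal* that slot, its two links and its bit. Otherwise we reveal that the link is unassigned. This information determines the answer.

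At any time, at most $q$ exits and at most $q$ decoy links have been touched or revealed. Given the history, the unrevealed slots are assigned by uniform injections to the remaining links. The next query therefore reveals a new slot of a given butterfly with conditional probability at most $\omega/(B-q)\le2\omega/B$. In either experiment, the probability that some butterfly ever has $k$ revealed slots is at most
$$s\binom qk\Big(\frac{2\omega}B\Big)^k\le s\,2^{-k}\le\frac1{100}.$$

Stop the algorithm when this happens. For fixed injections, the stopped algorithm is a decision tree that reads at most $k$ bits from each butterfly along any branch. By Proposition 5, each leaf of this tree has the same probability in both experiments. The advantage of the original algorithm is thus at most $1/50$, and the same holds for randomized algorithms by averaging. Hence $Q_{\rm val}>B/(4\omega)=\tilde\Omega(n^{1/(1+\gamma)})$. ∎

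**Remark 3.** With indegrees and outdegrees bounded by a constant $d$, the upper bound $\tilde O(\sqrt n+n^{1/(1+\gamma)})$ for estimating $\mu$ extends to any operator $T_i(w)=r_i+\alpha\Phi_i(w)$ with the following properties. The map $\Phi_i$ depends only on the outneighbors of $i$, is revealed by one query, preserves order, vanishes at $0$, and satisfies $\Phi_i(w+ce)=\Phi_i(w)+c$.

Indeed, (3) then follows from the indegree bound, so Proposition 1 holds. The number $v_i^h$ can be computed exactly with $O(d^h)$ queries. The last part of the proof of Theorem 1, with $f=m$, then applies, and its forward cost is $O(\sum_hk_hd^h)=\tilde O(x+x^{1/\gamma})$. On such graphs, this covers the continuous problem of [9] with local constraints and page rewards, the minimization of PageRank, and zero-sum games in which the pages are divided between two webmasters.

## Conclusion

When the whole web graph is read, optimizing PageRank costs about as much as computing it. When the graph must be discovered by queries, the two costs can differ polynomially in either direction. For the discrete problem with local constraints, uniform teleportation and no dangling pages, we have determined the query complexity of three optimization tasks up to logarithmic factors, in the range $d\le n/20$ and $f\le n$. The exponents are governed by the single parameter $\gamma=\log(1/\alpha)/\log d$. On graphs of bounded indegree and outdegree, the complexity of the optimal value jumps at $\alpha d=1$.

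Several questions remain. Theorem 3 does not cover the critical case $\alpha d=1$, or the dependence on $f$ under an indegree bound. Our lower bound for strategies holds even if every page has an obligatory link, but the term $X$ and Theorem 3 use pages without one, and the exponents may be smaller if such pages are excluded. Finally, we have not addressed coupling constraints or the dependence on $\varepsilon$ and $1-\alpha$.
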